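# Nearly Parametric Transformation-Kernel Estimation of Unbounded Copula Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A tapered transformation-kernel estimator is known to converge faster than usual when the copula is Gaussian. We show that a much larger improvement is possible on a much larger class, and we find its exact size. The class consists of copula densities, in any fixed dimension $d\ge2$, that obey two growth conditions and are analytic in a tube after a logit transformation of the margins. It includes the Gaussian, Student, Clayton, Gumbel and Frank copulas, simplified vines built from the last four, and finite mixtures. We construct a rank-based estimator that is itself a copula density and has Kullback–Leibler risk $O((\log n)^{2d}/n)$. Without knowing the tube, it matches the local minimax risk for known margins up to $o((\log n)^{2d}/n)$. When the sample cloud has a limit set, the leading constant is proportional to its volume. For tubes of half-width below $\pi/2$, the estimator also obtains the optimal further gain near Gaussian copulas.

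JEL Classification: C13; C14

Keywords: *copula density; transformation; tail dependence; exact minimax constant; adaptive estimation*

## 1 Introduction

Copulas separate the dependence in a random vector from its marginal behavior. If $F$ is a distribution function on $\mathbb R^d$ with continuous margins $F_1,\dots,F_d$, then
$$F(y)=C(F_1(y_1),\dots,F_d(y_d))$$
for a unique copula $C$. We study the estimation of its density $c$. The problem is nonstandard because the margins are unknown and most copula densities used in risk management are unbounded near some corners of the unit cube.

Global risk bounds have mostly avoided this unboundedness. Autin et al. (2010) assume a bounded density. Ngounou Bakam and Pommeret (2020) assume square integrability, which excludes the Student, Clayton and Gumbel copulas. Transformation-kernel estimators do accommodate unbounded densities, and Geenens et al. (2017) prove their asymptotic normality at interior points. For simplified vines, Nagler and Czado (2016) obtain bivariate nonparametric rates in any dimension.

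Wen and Wu (2020) multiply the probit transformation-kernel estimator by a directional taper. This cancels the leading bias under a Gaussian copula and improves the asymptotic weighted squared error from order $n^{-2/3}$ to $n^{-4/5}$. They argue informally that nearby copulas should benefit too. Their work raises two questions. How large can an automatic improvement be? Can it reach the tail-dependent copulas that motivate nonparametric estimation in the first place?

We answer both for densities that are analytic in a tube in logit coordinates and satisfy the growth conditions of Appendix A. Every design in the simulations of Wen and Wu is of this kind. The loss is Kullback–Leibler divergence on the whole cube, with no trimming or weighting. For the tube $|\mathrm{Im}\,x_j|<a<\pi$ and a sufficiently large growth constant, the minimax risk is
$$\{1+o(1)\}\,\frac{d!}{2\,(2d)!\,(\pi a)^d}\,\frac{(\log n)^{2d}}{n}.\tag{1.1}$$
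One rank-based estimator attains (1.1) for every such $a$, and it has exactly uniform margins. It also attains a local version of (1.1), which shows how the joint tails determine the difficulty of the problem.

The closest earlier results are the exact constants for analytic functions of Golubev and Levit (1996), Golubev et al. (1996) and Schipper (1996). They concern pointwise or $L_p$ loss with directly observed data. There a single bandwidth suffices and the tails do not contribute to the leading term. Here an extra factor $(\log n)^d$ comes from the tails, and our estimator lets its bandwidth vary with tail depth. For Gaussian mixtures, Kim and Guntuboyina (2022) obtain Hellinger lower bounds that reflect the tails, without exact constants.

Several of our tools are borrowed. The logit transformation and the Gaussian-windowed sinc kernel come from numerical analysis (Stenger, 1993; Schmeisser and Stenger, 2007). We tune by linear aggregation (Rigollet and Tsybakov, 2007) and use a parametric start in the spirit of Hjort and Glad (1995).

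Section 2 defines the estimator and Section 3 establishes its optimality. Section 4 treats near-Gaussian copulas, Section 5 gives examples and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2 Estimator

### 2.1 Preliminaries

Let $U_1,\dots,U_n$ be the unobserved sample from $c$, and put $X_{ij}=\mathrm{logit}\,U_{ij}$. The density of $X_i$ is
$$g(x)=c(u_1,\dots,u_d)\prod_{j=1}^d u_j(1-u_j),\qquad u_j=\frac1{1+e^{-x_j}}.\tag{2.1}$$
It has standard logistic margins. We write $g_\Sigma$ for this density when the copula is Gaussian with correlation matrix $\Sigma$. The loss
$$\mathrm{KL}(c\,\|\,\hat c)=\int c\log(c/\hat c)$$
is unchanged by the transformation, so the multiplier in (2.1) cannot inflate it.

Throughout, $n$ is large and
$$L=\log n,\quad \ell=\log L,\quad b=L\ell^{-3/4},\quad T=\lfloor L-\tfrac52\ell\rfloor,\quad \mathcal D=[-T,T]^d .$$
Split the data into a pilot sample and a validation sample, each of size $\lceil n/\ell\rceil$, and a training sample containing the rest. In a subsample of size $n'$, the pseudo-data are
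$$\hat X_{ij}=\mathrm{logit}\{R_{ij}/(n'+1)\},$$
where $R_{ij}$ is the rank within that subsample.

### 2.2 Locally tapered transformation-kernel estimator

For a bounded symmetric set of frequencies $A\subset\mathbb R^d$, define
$$K_A(v)=\frac{e^{-b|v|^2}}{(2\pi)^d}\int_Ae^{i\xi\cdot v}\,d\xi,\qquad \hat g_A(x)=\frac1{n'}\sum_iK_A(x-\hat X_i).\tag{2.2}$$
The sum is over the training sample unless stated otherwise. Put
$$\mathbb A=\frac{\lceil\ell^2\rceil L}{\ell}[-1,1]^d,\qquad A_0=\frac{\lceil\ell^{1/3}\rceil L}{\ell}[-1,1]^d .$$
Divide $\mathbb A$ into cubes of side $L/\ell$ and join each cube to its negative. This gives symmetric *blocks* $A_1,\dots,A_J$, with $J=O(\ell^{2d})$.

Let $\hat\Sigma_{jk}=\sin(\pi\hat\tau_{jk}/2)$, where $\hat\tau_{jk}$ is Kendall's tau in the training sample. Replace $\hat\Sigma$ by the identity if it is not positive definite. For $\theta\in\mathbb R^{2J+1}$, set
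$$\check g_\theta=\sum_{j=1}^J\theta_j\,\hat g_{A_j}+\theta_0\,g_{\hat\Sigma}+\sum_{j=1}^J\theta_{J+j}\,K_{A_j}*g_{\hat\Sigma}.\tag{2.3}$$
The first sum is a kernel estimator with a directional taper on its frequencies. The remaining terms allow its bias under a Gaussian copula to be removed.

### 2.3 Smoothing parameter selection

Let $\tilde g$ be the histogram of the pilot pseudo-data on the grid of mesh $1/\lceil L\rceil$. Put $\tau=L^{20d}/n$ and $\mathcal S=\{x\in\mathcal D:\tilde g(x)\ge\tau\}$. Let $\hat g^{\rm val}$ be (2.2) computed from the validation sample with $A=\mathbb A$.

Divide $\mathcal D$ into unit cubes. On each cube $Q$, choose $\theta$ to minimize
$$\int_{Q\cap\mathcal S}(\check g_\theta-\hat g^{\rm val})^2/\tilde g.\tag{2.4}$$
This is a linear least squares problem. Denote the resulting function on $\mathcal S$ by $\check g$, and define
$$\bar g(x)=\begin{cases}\check g(x)\text{ clipped to }[(1-L^{-1/4})\tilde g(x),\,(1+L^{-1/4})\tilde g(x)],&x\in\mathcal S,\\ \max\{\hat g_{A_0}(x),1/n\},&x\in\mathcal D\setminus\mathcal S,\\ n^{-1}e^{-|x|_1},&x\notin\mathcal D.\end{cases}$$
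Finally, let $\hat g$ minimize $\mathrm{KL}(\,\cdot\,\|\,\bar g/\!\int\bar g)$ among densities with standard logistic margins. Our estimator $\hat c$ corresponds to $\hat g$ through (2.1).

**Remark 1.** *The last step uses Csiszár (1975, Theorems 2.1 and 2.2). Let $\mathcal P$ be a convex set of distributions that is closed in total variation and has a member with finite divergence from $q$. Then $\mathrm{KL}(\cdot\|q)$ has a unique minimizer $q^*$ in $\mathcal P$, and $\mathrm{KL}(p\|q^*)\le\mathrm{KL}(p\|q)$ for all $p\in\mathcal P$. Here the independence copula has finite divergence. Thus $\hat c$ exists, and enforcing uniform margins never increases the loss.*

## 3 Asymptotic properties

Let $B\subset\mathbb R^d$ be nonempty, bounded, open, convex and symmetric, with polar set
$$B^\circ=\{\xi:\xi\cdot y\le1\text{ for all }y\in B\}.$$
Let $\mathcal C(B,M)$ be the class of densities (2.1) satisfying Assumptions 2 and 3 of Appendix A. These require analyticity on $\mathbb R^d+iB$, with growth controlled by $M$. The estimator uses neither $B$ nor $M$. Assumption 1 is in force throughout.

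For a function $\delta:\mathbb R^d\to(0,1]$, define
$$N_n(g,\delta)=\frac{\mathrm{vol}(B^\circ)}{(4\pi)^d}\int_{\mathbb R^d}\big[\log_+\{n\,\delta(x)^2g(x)\}\big]^d\,dx\tag{3.1}$$
and the shrinking neighborhood
$$\mathcal U_n(g_0,\delta)=\big\{g\in\mathcal C(B,M):|(g-g_0)(x+iy)|\le\delta(x)g_0(x)/L\ \text{ for all }x\in\mathbb R^d,\ y\in B\big\}.$$
In this section $\delta\equiv1$. The quantity $N_n$ plays the role of an effective number of parameters.

**Theorem 1.** *(i) Uniformly over $g\in\mathcal C(B,M)$, we have $N_n(g,1)=O(L^{2d})$ and*
$$\mathbb E\,\mathrm{KL}(c\,\|\,\hat c)\le\frac{N_n(g,1)+o(L^{2d})}{2n}.$$
*(ii) Let $g_0\in\mathcal C(B,M_0)$ with $M_0<M$. Then*
$$\inf_{\tilde c}\ \sup_{g\in\mathcal U_n(g_0,1)}\mathbb E\,\mathrm{KL}(c\,\|\,\tilde c)\ge\frac{N_n(g_0,1)-o(L^{2d})}{2n},$$
*where the infimum is over all density estimators, including those that know the margins.*

Suppose that
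$$\Gamma(x)=\lim_{r\to\infty}-r^{-1}\log g_0(rx)\tag{3.2}$$
exists and is finite for every $x$. In extreme value theory, $\{\Gamma\le1\}$ is called the limit set of the sample cloud (Nolde and Wadsworth, 2022). Write $V$ for its volume.

**Corollary 1.** *(i) If $g_0$ is as in Theorem 1(ii) and satisfies (3.2), the minimax risk over $\mathcal U_n(g_0,1)$ is*
$$\{1+o(1)\}\,\frac{V\,\mathrm{vol}(B^\circ)}{2(4\pi)^d\binom{2d}{d}}\,\frac{(\log n)^{2d}}n.\tag{3.3}$$
*(ii) If the closure of $B$ lies in $(-\pi,\pi)^d$ and $M$ is sufficiently large, the minimax risk over $\mathcal C(B,M)$ is (3.3) with $V=2^d$.*

*Both statements hold whether the margins are known or unknown, and $\hat c$ attains both risks.*

Taking $B=(-a,a)^d$ in (ii) gives (1.1).

**Remark 2.** *The leading term comes entirely from the tails. Under (3.2), the share of (3.1) contributed by $\{g_0<n^{-t}\}$ tends to $\mathbb P\{\mathrm{Beta}(d,d+1)>t\}$. The proof uses the frequency set $\frac12\log_+\{ng(x)\}B^\circ$ at $x$, to first order. Keeping its central size throughout $\{g>1/n\}$ would multiply the effective number of parameters by $\binom{2d}d$, which is six in the bivariate case.*

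**Remark 3.** *By Pinsker's inequality, the expected integrated absolute error of $\hat c$ is $O(L^d/\sqrt n)$ on $\mathcal C(B,M)$. Also, $\{(\int_E\hat c)^{1/2}-(\int_Ec)^{1/2}\}^2\le\mathrm{KL}(c\|\hat c)$ for every Borel set $E$. Hence, for any $r_n\to\infty$, the estimator is ratio consistent simultaneously for all events of probability at least $r_nL^{2d}/n$.*

## 4 Improvement for near-Gaussian copulas

Assumption 4 says that $g$ lies within relative distance $\delta(x)$ of an unknown $g_\Sigma$ on the tube. The estimator exploits this without knowing $\delta$.

**Theorem 2.** *Suppose that the closure of $B$ lies in $(-\pi/2,\pi/2)^d$.*

*(i) Uniformly over pairs $(g,\delta)$ satisfying Assumptions 2–4,*
$$\mathbb E\,\mathrm{KL}(c\,\|\,\hat c)\le\frac{N_n(g,\delta)+o(L^{2d})}{2n}.$$
*(ii) Let $(g_0,\delta)$, possibly depending on $n$, satisfy Assumptions 2–4 with a fixed constant $M_0<M$. With known or unknown margins, the minimax risk over $\mathcal U_n(g_0,\delta)$ is $\{N_n(g_0,\delta)+o(L^{2d})\}/(2n)$, and $\hat c$ attains it.*

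For example, if $g_0$ is a fixed Gaussian member of the class and $\delta\equiv n^{-\alpha}$ with $0\le\alpha<1/2$, the risk (3.3) is multiplied by $(1-2\alpha)^{2d}$.

**Remark 4.** *Variable $\delta$ accommodates contamination by a tail-dependent copula. Suppose that $g=(1-\epsilon)g_\Sigma+\epsilon g_1$, where $0<\epsilon\le1/2$ and both components belong to $\mathcal C(B,M)$. If $M\ge\max\{2,\|\Sigma^{-1}\|\}$, Assumption 4 holds with $\delta=\epsilon(g_\Sigma+g_1)/g$.*

## 5 Common copula families

**Proposition 1.** *Each of the following copulas belongs to $\mathcal C((-a,a)^d,M)$ for some $a>0$ and $M<\infty$:*

1. *Gaussian and Student copulas with nonsingular correlation matrix.*
2. *Clayton copulas with $\theta>0$, Gumbel copulas with $\theta\ge1$, and Frank copulas with $\theta>0$ (any $\theta\ne0$ if $d=2$).*
3. *Simplified vines whose pair copulas are Student, Clayton, Gumbel or Frank copulas as above, or their reflections. The margins of these vines, including the corresponding factor copulas, are also covered.*
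4. *Reflections and finite mixtures of all of these.*

The table gives $\Gamma$ and $V$ for some bivariate copulas. Here $r_j=\mathrm{sign}(x_j)|x_j|^{1/2}$, and $x^\pm$ are the coordinatewise positive and negative parts.

| Copula | $\Gamma(x)$ | $V$ |
|---|---|---|
| Frank | $\lvert x\rvert_1$ | $2$ |
| Gaussian, correlation $\rho$ | $r^\top\Sigma^{-1}r$ | $2(1-\rho^2)+2\rho\sqrt{1-\rho^2}\arcsin\rho$ |
| Student, $\nu$ degrees of freedom | $(1+2/\nu)\lvert x\rvert_\infty-\lvert x\rvert_1/\nu$ | $4\nu/(\nu+1)$ |
| Clayton, parameter $\theta$ | $\lvert x^+\rvert_1-\theta\lvert x^-\rvert_1+(2\theta+1)\lvert x^-\rvert_\infty$ | $1/2+2/(1+\theta)$ |

For an admissible $B=(-a,a)^2$, the local minimax risk is asymptotic to $V(\log n)^4/(96\pi^2a^2n)$.

## 6 Concluding remarks

For the copulas of Section 5, ignorance of both the family and the margins costs at most a power of $\log n$ relative to the parametric rate. Within the analytic classes we have determined this cost exactly.

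Our optimality statements are minimax statements over classes and neighborhoods. They do not preclude a faster rate at an individual copula. We make no claim for densities of finite smoothness or for dependent observations. The tuning sequences were chosen to simplify the proofs, and the remainders vanish slowly. Finite sample performance has not been examined.

# Appendices

## A Assumptions

Fix $d\ge2$ and $M\ge1$, and put $\omega(x)=M\sqrt{1+|x|}$.

**Assumption 1.** *The observations are independent and identically distributed, with continuous margins and copula density $c$.*

**Assumption 2.** *The density $g$ is positive and continuously differentiable, and $|\nabla\log g|\le\omega$.*

**Assumption 3.** *The density $g$ extends holomorphically to $\mathbb R^d+iB$, where $|g(x+iy)|\le e^{\omega(x)}g(x)$.*

**Assumption 4.** *The function $\delta:\mathbb R^d\to(0,1]$ is continuously differentiable, with $|\nabla\log\delta|\le2\omega$ and $\int\delta g\le M\inf\delta$. For some correlation matrix with $\|\Sigma^{-1}\|\le M$,*
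$$|(g-g_\Sigma)(x+iy)|\le\delta(x)e^{\omega(x)}g(x)\qquad(x\in\mathbb R^d,\ y\in B).$$

Assumptions 2 and 3 are preserved by mixing and do not require $c$ to be bounded or square integrable. The square root in $\omega$ accommodates Gaussian copulas. Assumption 4 is used only in Theorem 2, where the extension of $g_\Sigma$ exists by Lemma 4.

## B Proofs

From now on $C$ denotes a changing constant that depends only on $d,B,M$. All remainders are uniform in $(g,\delta)$. For Theorem 1, take $\delta\equiv1$.

### B.1 Preliminary results

On the ball of radius $(1+|x|)^{-1/2}$ about $x$, we have $g\ge g(x)/C$. Since the margins are logistic, this ball has probability at most $Ce^{-|x|_\infty}$. Therefore
$$g(x)\le C(1+|x|)^{d/2}e^{-|x|_\infty}.\tag{B.1}$$
In particular, $g$ is bounded, the integrand of (3.1) vanishes for $|x|_\infty>2L$, and $N_n=O(L^{2d})$.

Let $\varphi$ be any of $g,\delta,e^\omega,e^{|\cdot|_\infty}$. For $|x|_\infty\le2L$, $v\in\mathbb R^d$ and $1\le r\le L$,
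$$\Big|\log\frac{\varphi(x+v)}{\varphi(x)}\Big|\le C(\sqrt L|v|+|v|^{3/2})\le r|v|^2+CL/r.\tag{B.2}$$
When $r$ is a fixed multiple of $b$, we have $e^{CL/r}=L^{o(1)}$.

Put $\kappa(v)=L^d\prod_j(1+L|v_j|)^{-1}$. Integrating over each frequency cube shows that, for every union $A$ of blocks,
$$|K_A(v)|+L^{-1}|\nabla K_A(v)|\le L^{o(1)}\kappa(v)e^{-b|v|^2/2}.\tag{B.3}$$
Moreover,
$$\int\kappa(v)e^{-|v|^2}dv\le C\ell^d,\qquad\int\kappa^2\le CL^d,\qquad\int_{|v|>L^{-2/3}}\kappa^2\le CL^{d-1/3}.$$

Let $g_A^*$ be (2.2) with $X_i$ in place of $\hat X_i$. For the training sample and $x\in\mathcal D$,
$$\mathrm{Var}\,g_A^*(x)\le\frac{g(x)}n\Big[\{1+o(1)\}\frac{\mathrm{vol}(A)}{(2\pi)^d}+L^{d-1/3+o(1)}\Big].\tag{B.4}$$
To see this, split $\int K_A(v)^2g(x-v)\,dv$ at $|v|=L^{-2/3}$. On the inner part, $g(x-v)=\{1+o(1)\}g(x)$, and Plancherel's identity gives $\int K_A^2\le\mathrm{vol}(A)/(2\pi)^d$. On the outer part, apply (B.2) and (B.3).

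We use the norm $\|h\|_*^2=\int_{\mathcal D}h^2/(g+1/n)$.

**Lemma 1.** *Let $\varphi$ be holomorphic on $\mathbb R^d+iB$. Suppose that $|\varphi(x+v+iy)|\le We^{b|v|^2/2}$ for all $v\in\mathbb R^d$ and $y\in B$. If $A\supset\Lambda B^\circ$ with $0\le\Lambda\le L$, then*
$$|K_A*\varphi(x)-\varphi(x)|\le We^{Cb-\Lambda}.$$

*Proof.* Put $H(\xi)=\int\varphi(x-v)e^{-b|v|^2+i\xi\cdot v}dv$. By Fourier inversion, the left side equals $(2\pi)^{-d}|\int_{A^c}H|$. Shifting the contour by $iy$, with $y\in B$, gives $|H(\xi)|\le We^{Cb-\xi\cdot y}$. Optimize over $y$ and integrate outside $\Lambda B^\circ$. The resulting factor $C(1+\Lambda)^{d-1}$ is absorbed in $e^{Cb}$. $\square$

**Lemma 2.** *In the training or validation sample, let $A=A(x)$ be a deterministic union of blocks that is constant on each unit cube. Then*
$$\mathbb E\|\hat g_A-g_A^*\|_*^2\le L^{2d-1+o(1)}/n.$$

*Proof.* Put $\Delta_i=\hat X_i-X_i$ and $\mu_{ij}=n'e^{-|X_{ij}|}$. Given $X_i$ and $X_k$, the rank $R_{ij}$ differs by at most two from a $\mathrm{Binomial}(n'-2,U_{ij})$ variable. Bernstein's inequality gives
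$$\mathbb P(|\Delta_{ij}|>t\mid X_i,X_k)\le Ce^{-\mu_{ij}t^2/C},\qquad0<t\le1.\tag{B.5}$$

Let $T'=T+\ell/4$. If $|X_{ij}|\le T'$, then $\mu_{ij}\ge L^{9/4}/\ell$. By (B.5) and monotonicity of ranks, there is an event $G$ of probability at least $1-n^{-6}$ on which, for all $i,j$:

- $|\Delta_{ij}|\le L^{-1/2}$ whenever $|X_{ij}|\le T'$;
- $|\hat X_{ij}|\ge T'-1$ whenever $|X_{ij}|>T'$.

Fix $x\in\mathcal D$ and work on $G$. If $|X_i|_\infty>T'$, both kernel values for observation $i$ are at most $n^{-3}$ in modulus, because $b\ell^2/L\to\infty$. Otherwise, (B.3) and the mean value theorem bound their difference by
$$L^{1+o(1)}|\Delta_i|(1+L|\Delta_i|)^d\,\kappa(x-X_i)e^{-b|x-X_i|^2/4}.$$
For these observations $\mu_{ij}\ge L^2$, so (B.5) gives
$$\mathbb E\{|\Delta_i|^2(1+L|\Delta_i|)^{2d}\mathbf 1_G\mid X_i,X_k\}\le Ce^{|X_i|_\infty}/n'.$$

Define $a_i=\kappa(x-X_i)e^{-b|x-X_i|^2/4+|X_i|_\infty/2}$. By (B.2),
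$$\mathbb Ea_i\le L^{o(1)}g(x)e^{|x|_\infty/2},\qquad\mathbb Ea_i^2\le L^{d+o(1)}g(x)e^{|x|_\infty}.$$
Expand the squared sum of the kernel differences and apply the conditional Cauchy–Schwarz inequality to each pair $(i,k)$. Off $G$, use $|K_A|\le L^C$. This yields
$$\mathbb E\{\hat g_A(x)-g_A^*(x)\}^2\le\frac{L^{2+o(1)}e^{|x|_\infty}}n\Big\{g(x)^2+\frac{L^dg(x)}n\Big\}+n^{-5}.$$

The logistic margins give $\int_{\mathcal D}ge^{|x|_\infty}\le CL$. Also $\int_{\mathcal D}e^{|x|_\infty}\le CnL^{d-7/2}$. The required expectation is therefore at most $L^{o(1)}(L^3+L^{2d-3/2})/n$, which suffices since $d\ge2$. $\square$

**Lemma 3.** *With probability at least $1-n^{-2}$, we have $|\tilde g/g-1|\le CL^{-1/2}$ on $\mathcal S$ and $g\le2\tau$ on $\mathcal D\setminus\mathcal S$.*

*Proof.* Work on the event $G$ for the pilot sample. Each probability bound below fails with probability at most $n^{-3}$, and there are at most $L^C$ histogram cells. Within a cell, $g$ varies by a factor $1+O(L^{-1/2})$.

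Consider first a cell with $g\ge\tau/L^d$ at its center. By (B.1), observations within distance one of it have $\mu_{ij}\ge L^{17d}$. By (B.5), they all have $|\Delta_{ij}|\le L^{-2}$. The count of pseudo-data in the cell then lies between the counts of the $X_i$ in the cell shrunk and enlarged by $L^{-2}$. Both expected counts exceed $L^{17d}$. Bernstein's inequality gives $\tilde g/g=1+O(L^{-1/2})$ on the cell.

For any other cell, bound the count by that of the $X_i$ in its $L^{-1/2}$-enlargement. There $g\le C\tau/L^d$, so Bernstein's inequality gives $\tilde g\le C\tau L^{-d/2}<\tau$. Such a cell is not in $\mathcal S$. Both assertions follow. $\square$

**Lemma 4.** *If the closure of $B$ lies in $(-\pi/2,\pi/2)^d$, every $g_\Sigma$ extends holomorphically to $\mathbb R^d+iB$. Suppose in addition that Assumptions 2–4 hold and $\inf\delta\le e^{-b}$. Then, with probability at least $1-n^{-2}$,*
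$$|(g-g_{\hat\Sigma})(x+v+iy)|\le e^{C\sqrt L}\{\delta(x)+n^{-1/2}\}g(x)e^{b|v|^2/2}\tag{B.6}$$
*for all $x\in\mathcal D$, $v\in\mathbb R^d$ and $y\in B$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The function $q(w)=\Phi^{-1}\{(1+w)/2\}$ solves $q'=\sqrt{\pi/2}\,e^{q^2/2}$ with $q(0)=0$. Its Taylor coefficients are therefore nonnegative, and by Pringsheim's theorem its radius of convergence is one.

Hence $s(z)=q(\tanh(z/2))$ is holomorphic for $|\mathrm{Im}\,z|<\pi/2$. We have $|q(w)|^2\le q(|w|)^2\le2\log\{2/(1-|w|)\}$ and
$$1-|\tanh\{(t+iy)/2\}|^2=\frac{2\cos y}{\cosh t+\cos y}.$$
Thus $|s(z_j)|^2\le C(1+|z|)$ on the tube. With $\mathbf s=(s(z_j))_j$, the extension is
$$g_\Sigma(z)=\det(2\pi\Sigma)^{-1/2}e^{-\mathbf s^\top\Sigma^{-1}\mathbf s/2}\prod_js'(z_j).\tag{B.7}$$

Splitting the integral at $|x|_\infty=2L$, Assumption 4 and (B.1) give
$$\int|g-g_\Sigma|\le e^{C\sqrt L}\inf\delta+n^{-1}.$$
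Kendall's tau is Lipschitz in total variation and equals $(2/\pi)\arcsin\Sigma_{jk}$ under $g_\Sigma$. By Hoeffding's inequality for U-statistics, with probability at least $1-n^{-2}$,
$$\eta:=\|\hat\Sigma-\Sigma\|\le e^{C\sqrt L}(\inf\delta+n^{-1/2})\le1/L.$$
By (B.7), on the tube,
$$|g_{\hat\Sigma}(z)-g_\Sigma(z)|\le C\eta(1+|z|)e^{C\eta(1+|z|)}|g_\Sigma(z)|.$$
Assumptions 3 and 4 give $|g_\Sigma(x+iy)|\le2e^{\omega(x)}g(x)$. Now (B.6) follows from Assumption 4 and (B.2). $\square$

### B.2 Proof of Theorems 1(i) and 2(i)

If $\inf\delta>e^{-b}$, then $N_n(g,\delta)=N_n(g,1)+o(L^{2d})$, and Theorem 2(i) reduces to Theorem 1(i). It therefore suffices to treat two cases:

- $\delta\equiv1$, where we set $f=0$;
- the setting of Lemma 4, where we set $f=g_{\hat\Sigma}$.

In the first case, (B.6) holds for $g-f$ by Assumption 3 and (B.2).

*Step 1: reduction to $\mathcal D$.* Let $\psi(t)=2(t-1-\log t)$. Remark 1 and the inequality $\log\int\bar g\le\int\bar g-1$ give
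$$2\,\mathrm{KL}(c\,\|\,\hat c)\le\int g\,\psi(\bar g/g).\tag{B.8}$$
We always have $\bar g\ge n^{-1}e^{-|x|_1}$, and $\bar g\le L^C$ on $\mathcal D$. The right side of (B.8) is thus at most $L^C$, so we may discard the exceptional events of Lemmas 3 and 4. Expectations involving $\tilde g$ or $f$ are restricted accordingly.

The complement of $\mathcal D$ contributes at most
$$C/n+2\int_{\mathcal D^c}(C+L+|x|_1)g\le CLe^{-T}=o(L^{2d}/n).$$

*Step 2: the sparse region.* For positive $p,q$,
$$p\,\psi(q/p)\le C\{1+\log_+(p/q)\}\frac{(p-q)^2}{p+q}.$$
On $\mathcal D\setminus\mathcal S$ we have $g\le2\tau$ and $\bar g\ge1/n$. The integrand in (B.8) is therefore at most
$$C\ell\Big\{\frac{(\hat g_{A_0}-g)^2}{g+1/n}+\frac1n\Big\}.$$

Put $\Lambda_0=L\ell^{-7/10}$. Then $b=o(\Lambda_0)$ and $\Lambda_0B^\circ\subset A_0$. By Lemma 1, the bias of $g^*_{A_0}$ is at most $ge^{Cb-\Lambda_0}$, which is at most $\sqrt{g/n}$ where $g\le2\tau$. Together with (B.4) and Lemma 2, this bounds the expected contribution of $\mathcal D\setminus\mathcal S$ by
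$$\frac{C\ell}n\{L^{2d}\ell^{-2d/3}+L^{2d-1/3+o(1)}\}=o(L^{2d}/n).$$

*Step 3: an oracle taper.* For a unit cube $Q\subset\mathcal D$ with center $x_Q$, put
$$\Lambda_Q=\tfrac12\log_+\{n\delta(x_Q)^2g(x_Q)\}+\Lambda_0\le L.$$
Let $A_Q$ be the union of the blocks meeting $\Lambda_QB^\circ$. Since $LB^\circ\subset\mathbb A$,
$$\Lambda_QB^\circ\subset A_Q\subset(\Lambda_Q+CL/\ell)B^\circ.$$
The function $\log(\delta^2g)$ varies by $O(\sqrt L)$ on $Q$, and there are $O(L^d)$ cubes. Hence
$$\sum_Q\frac{\mathrm{vol}(A_Q)}{(2\pi)^d}\le N_n(g,\delta)+o(L^{2d}).\tag{B.9}$$

On $Q$, define $g^{\rm or}=\hat g_{A_Q}+f-K_{A_Q}*f$, which has the form (2.3). Then
$$g^{\rm or}-g=(g^*_{A_Q}-\mathbb Eg^*_{A_Q})+(\hat g_{A_Q}-g^*_{A_Q})+\{K_{A_Q}*(g-f)-(g-f)\}.$$
By Lemma 1 and (B.6), the last term has modulus at most
$$(\delta+n^{-1/2})g\,e^{Cb-\Lambda_Q}\le e^{Cb-\Lambda_0}\sqrt{g/n}\le\sqrt{g/n}.$$
Lemma 2 controls the second term. Equations (B.4) and (B.9) control the first. Minkowski's inequality gives
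$$n\,\mathbb E\|g^{\rm or}-g\|_*^2\le N_n(g,\delta)+o(L^{2d}).\tag{B.10}$$

*Step 4: the selected taper.* Write $\|\cdot\|$ for the norm of $L^2(\mathcal S,dx/\tilde g)$. By Lemma 3, $\|h\|\le\{1+o(1)\}\|h\|_*$, and the clipping interval contains $g$. Since $\psi(t)\sim(t-1)^2$ as $t\to1$,
$$\int_{\mathcal S}g\,\psi(\bar g/g)\le\{1+o(1)\}\|\check g-g\|^2.$$

Let $\Pi$ be the orthogonal projection onto the functions that have the form (2.3) on each cube. It has rank at most $L^{d+o(1)}$ and is independent of the validation sample. By (2.4), $\check g=\Pi\hat g^{\rm val}$, so
$$\|\check g-g\|^2\le\|g^{\rm or}-g\|^2+\|\Pi(\hat g^{\rm val}-g)\|^2.$$

Write $\hat g^{\rm val}-g=Z+Z'$, where $Z=g^*_{\mathbb A}-\mathbb Eg^*_{\mathbb A}$ is computed from the validation sample. Lemma 2, and Lemma 1 with $\Lambda=L$, give $\mathbb E\|Z'\|_*^2=o(L^{2d}/n)$.

Now condition on the other two samples. Let $e$ be a unit vector in the range of $\Pi$, and extend $e/\tilde g$ by zero outside $\mathcal S$. By Cauchy–Schwarz, (B.2) and (B.3),
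$$\mathbb E\langle Z,e\rangle^2\le\frac\ell n\int\{K_{\mathbb A}*(e/\tilde g)\}^2g\le\frac\ell n\Big(\int|K_{\mathbb A}|\Big)\int_{\mathcal S}\frac{e^2}{\tilde g^2}\,(|K_{\mathbb A}|*g)\le\frac{L^{o(1)}}n.$$
Summing over an orthonormal basis gives $\mathbb E\|\Pi Z\|^2\le L^{d+o(1)}/n$. Combining this with (B.10) and Steps 1 and 2 proves both upper bounds. $\square$

### B.3 Proof of Theorems 1(ii) and 2(ii)

We construct a linear submodel of dimension nearly $N_n(g_0,\delta)$ inside $\mathcal U_n(g_0,\delta)$.

*Step 1: the submodel.* Fix $0<\varepsilon<1/4$ and put $\beta=L^{3/4}$. Let $\mathcal G$ be the set of $m\in\mathbb Z^d$ for which
$$\Lambda_m:=\tfrac12\log\{n\delta(m)^2g_0(m)\}-\varepsilon L\ge\varepsilon L.$$
By (B.1), these points satisfy $|m|_\infty\le2L$. Let $\mathcal H$ consist of the functions
$$h(x)=\sum_{m\in\mathcal G}e^{-\beta|x-m|^2}P_m(x),$$
where each $P_m$ is a real trigonometric polynomial with period $1-2\varepsilon$ in each coordinate and frequencies in $\Lambda_mB^\circ$.

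We require each summand to integrate to zero in $x_1$, and also in $x_2$, for all values of the other coordinates. Then every univariate margin of $h$ vanishes. This imposes $O(L^{d-1})$ linear constraints on $P_m$. Before the constraints, the space of $P_m$ has dimension
$$(1-2\varepsilon)^d\,\mathrm{vol}(B^\circ)(\Lambda_m/2\pi)^d+O(L^{d-1}).$$

*Step 2: control of the coefficients.* Write $\|h\|_0^2=\int h^2/g_0$, and let $\|P_m\|$ be the Euclidean norm of the Fourier coefficients. Choose $m$ to maximize $\|P_m\|/\sqrt{g_0(m)}$, and call the maximum $t$.

If $|x-m|_\infty\le1/2-\varepsilon$ and $v\in\mathbb Z^d$, then
$$|x-m-v|^2-|x-m|^2\ge2\varepsilon|v|^2.$$
On this cube, (B.2) consequently gives
$$|e^{\beta|x-m|^2}h(x)-P_m(x)|\le L^Ct\sqrt{g_0(m)}\sum_{v\ne0}e^{(C\sqrt L-2\varepsilon\beta)|v|^2}=o\big(t\sqrt{g_0(m)}\big).$$
The cube is a full period of $P_m$. Parseval's identity therefore yields
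$$\max_{m\in\mathcal G}\frac{\|P_m\|}{\sqrt{g_0(m)}}\le e^{C\beta}\|h\|_0.\tag{B.11}$$
In particular, the $P_m$ are determined by $h$. Summing the dimensions in Step 1, and using that $\log(\delta^2g_0)$ varies by $O(\sqrt L)$ on the relevant unit cubes, we obtain
$$N:=\dim\mathcal H\ge N_n(g_0,\delta)-C\varepsilon L^{2d}.\tag{B.12}$$

*Step 3: admissibility.* Let $e_1,\dots,e_N$ be an orthonormal basis of $(\mathcal H,\|\cdot\|_0)$. Put $h=\sum_k\vartheta_ke_k$ with $|\vartheta_k|\le L/\sqrt n$, so that $\|h\|_0\le L^C/\sqrt n$.

For $y\in B$ we have $|P_m(x+iy)|\le L^Ce^{\Lambda_m}\|P_m\|$. By (B.11) and (B.2),
$$\begin{aligned}|h(x+iy)|+|\nabla h(x)|&\le e^{C\beta}n^{-1/2}\sum_{m\in\mathcal G}\sqrt{g_0(m)}\,e^{\Lambda_m-\beta|x-m|^2/2}\\&=e^{C\beta}n^{-\varepsilon}\sum_{m\in\mathcal G}\delta(m)g_0(m)e^{-\beta|x-m|^2/2}\\&\le n^{-\varepsilon/2}\delta(x)g_0(x).\end{aligned}$$
Thus $g_\vartheta=g_0+h$ is a positive density with logistic margins. Since $M_0<M$, it satisfies Assumptions 2 and 3 for large $n$, and it belongs to $\mathcal U_n(g_0,\delta)$.

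*Step 4: the risk.* Let $g'$ be any density estimator based on $X_1,\dots,X_n$, and let $g''$ be obtained by clipping it between $(1\pm n^{-\varepsilon/2})g_0$. Clipping does not increase $\psi(g'/g_\vartheta)$. Put $\hat\vartheta_k=\int(g''-g_0)e_k/g_0$. By Bessel's inequality,
$$2\,\mathrm{KL}(g_\vartheta\|g')\ge\{1-o(1)\}\|g''-g_\vartheta\|_0^2\ge\{1-o(1)\}\sum_k(\hat\vartheta_k-\vartheta_k)^2.$$

Give the $\vartheta_k$ independent priors with density $r^{-1}\cos^2\{\pi\vartheta/(2r)\}$ on $[-r,r]$, where $r=L/\sqrt n$. Each prior has Fisher information $\pi^2n/L^2$. The sample information for $\vartheta_k$ is $n\int e_k^2/g_\vartheta=n\{1+o(1)\}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of each coordinate below by the reciprocal of the sum of the prior information and the expected sample information. The Bayes Kullback–Leibler risk is therefore at least $\{1-o(1)\}N/(2n)$. By (B.12), letting $\varepsilon\downarrow0$ proves both lower bounds.

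Finally, each $g\in\mathcal U_n(g_0,\delta)$ has $|g/g_0-1|\le1/L$, so
$$N_n(g,\delta)=N_n(g_0,\delta)+o(L^{2d}).\tag{B.13}$$
In the setting of Theorem 2(ii), each such $g$ also satisfies Assumption 4 with constant $M$ for large $n$. Theorem 2(i) then gives the matching upper bound. $\square$

### B.4 Proof of Corollary 1

Substitute $x=Lv$ in (3.1). By (B.1) and dominated convergence,
$$L^{-2d}\int\{\log_+(ng_0)\}^d\ \longrightarrow\ \int(1-\Gamma)_+^d=V\,d\int_0^1(1-t)^dt^{d-1}\,dt=\frac V{\binom{2d}d},$$
where we used the homogeneity of $\Gamma$. Part (i) follows from Theorem 1 and (B.13). Replacing $ng_0$ by $n^{1-2\alpha}g_0$ gives the factor stated after Theorem 2.

For (ii), the bound (B.1) and Theorem 1(i) give the upper bound with $V=2^d$. It remains to find a member of some $\mathcal C(B,M_0)$ with $\Gamma(x)=|x|_\infty$.

Let $p$ be the logistic density. For $k\in\mathbb Z$, define
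$$\chi(t)=\int_{-1/2}^{1/2}p(t+s)\,ds,\qquad q_k(t)=\tfrac12p(t)\{\chi(t-k)+\chi(t+k)\},\qquad w_k=\int q_k.$$
Since $\sum_kq_k=p$, the density
$$g_0(x)=\sum_kw_k^{1-d}\prod_jq_k(x_j)$$
has logistic margins. We have $|p'|\le p$ and $|p(t+iy)|\le p(t)/\cos^2(y/2)$ for $|y|<\pi$. The same bounds hold for $\chi$. Hence $g_0\in\mathcal C(B,M_0)$ for some $M_0$.

Moreover, $w_k\le C(1+|k|)e^{-|k|}$, and $q_k(t)\ge e^{-|k|}/C$ for $|t|\le|k|$. The term $k=\lceil|x|_\infty\rceil$ gives
$$g_0(x)\ge C^{-1}(1+|x|)^{1-d}e^{-|x|_\infty}.$$
With (B.1), this shows that $\Gamma(x)=|x|_\infty$. Part (i) now gives the lower bound for every $M>M_0$. $\square$

### B.5 Proof of Proposition 1

Constants in this proof may depend on the copula. Let $\mathcal M$ be the set of positive functions whose logarithms extend holomorphically, with bounded gradient, to some tube around real space. A density (2.1) in $\mathcal M$ satisfies Assumptions 2 and 3 for a small cube $B$ and large $M$.

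The set $\mathcal M$ is closed under products and real powers. It is closed under composition with real maps that extend holomorphically to a tube with bounded derivative.

It is also closed under sums, and under convergent positive integrals of families with a common tube and gradient bound. Indeed, on a sufficiently thin tube every term satisfies $|\varphi(x+iy)-\varphi(x)|\le\varphi(x)/2$ and $|\nabla\varphi(x+iy)|\le C\varphi(x)$. Both inequalities survive integration.

It follows that $\mathcal M$ contains $u_j$, $1-u_j$,
$$\lambda_j:=-\log u_j=\int_0^1\frac{dt}{e^{x_j}+t},\qquad\text{and}\qquad u_j^{-\theta}-1=\theta\int_0^1e^{-x_j}(1+te^{-x_j})^{\theta-1}dt\quad(\theta>0).$$
In particular, $g\in\mathcal M$ if and only if $c(u(x))\in\mathcal M$.

*Clayton.* The density is a multiple of $\{1+\sum_j(u_j^{-\theta}-1)\}^{-d-1/\theta}\prod_ju_j^{-\theta-1}$, which lies in $\mathcal M$.

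*Gumbel.* Put $S=\sum_j\lambda_j^\theta$ and $H=S^{1/\theta}$. The density is $e^{-H}S^{-d}P(H)\prod_j\lambda_j^{\theta-1}/u_j$ for a nonzero polynomial $P$. Its coefficients are nonnegative, by induction from
$$-\frac{d}{dS}\big(e^{-H}H^kS^{-j}\big)=e^{-H}S^{-j-1}\{H^{k+1}/\theta+(j-k/\theta)H^k\},\qquad k\le j.$$
The function $-\partial H/\partial x_j=(\lambda_j/H)^{\theta-1}(1-u_j)$ lies in $\mathcal M$ and is bounded on real space, hence also on a tube. Thus $e^{-H}\in\mathcal M$, and so is the density.

*Frank.* The density is positive and real analytic on the closed unit cube. Its logarithm is therefore holomorphic near that cube, and composition with $u(x)$ gives a member of $\mathcal M$.

*Gaussian and Student.* Let $F$ be either $\Phi$ or the distribution function with density proportional to $\cosh^{-\nu}s$. In the latter case, $\sqrt\nu\sinh s$ has the Student distribution. Put $x(s)=\mathrm{logit}\,F(s)$. Then $x'=F'/\{F(1-F)\}$ is comparable to $1+|s|$ in the first case and to $1$ in the second.

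For small fixed $r$, consider the complex disc of radius $r/x'(s)$ about a real $s$. On this disc $F'$ changes by a factor $1+O(r)$. By integration, so do $F$ and $1-F$, and hence $x'$. Thus $x(\cdot)$ is injective on the disc, and its image contains the disc of radius $r/2$ about $x(s)$.

The local inverses agree on the real line and define a holomorphic function $s(\cdot)$ on a strip. On each image disc, $s'$ changes by a factor $1+O(r)$. Cauchy's estimate then gives $s'\in\mathcal M$, and $s'$ is bounded on the strip.

In the Gaussian case, $|s(z)|\le C\sqrt{1+|z|}$. Formula (B.7) gives $|\nabla\log g_\Sigma(z)|\le C\sqrt{1+|z|}$ on a tube, which implies Assumptions 2 and 3.

In the Student case, $g$ is a multiple of
$$q(\mathbf s)^{-(\nu+d)/2}\prod_js'(x_j)\cosh s(x_j),\qquad q(\mathbf s)=1+(\sinh\mathbf s)^\top\Sigma^{-1}\sinh\mathbf s.$$
On real space, $q$ is comparable to $\sum_j\cosh^2s_j$. Hence $|\nabla q(\mathbf s+iy)|\le Cq(\mathbf s)$ for $|y|\le1$. It follows that $q\in\mathcal M$ and then $g\in\mathcal M$.

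*Vines, margins and mixtures.* If a bivariate $g$ lies in $\mathcal M$, the logit of its conditional distribution function is
$$\log\int_0^\infty g(x_1-t,x_2)\,dt-\log\int_0^\infty g(x_1+t,x_2)\,dt.$$
Both integrals lie in $\mathcal M$, so this map is holomorphic with bounded derivative on a tube. A simplified vine density is a product of pair copula densities evaluated at finite compositions of such maps. It therefore lies in $\mathcal M$, and so do its margins.

Reflections preserve $\mathcal M$ and $\mathcal C((-a,a)^d,M)$. The latter class is convex and grows as $a$ decreases or $M$ increases. This covers finite mixtures. $\square$
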